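\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Hol}{\mathrm{Hol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Bernstein--Walsh Theorem for Neural Network Sieves with Applications to Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Statistical inference for neural networks is often built on sieves in which the weights entering each hidden unit have $\ell_1$-norm at most a fixed $M$, and the output weights have $\ell_1$-norm at most $V$. The classical approximation theorems do not respect both bounds, so they do not tell us which regression functions such a sieve can reach. For sigmoid networks of any fixed depth and input dimension, and for every continuous target, we determine the smallest $\beta$ such that $V=u^{-\beta+o(1)}$ suffices for accuracy $u$. It is decided by how far the target continues holomorphically into a complex domain attached to the architecture. The capacity of the same domain gives the exact constants in the metric entropy of the sieve and in its minimax risk under Gaussian errors. The least squares sieve estimator attains this risk, and we identify exactly the functions that it estimates at each polynomial rate when $V$ grows like a power of the sample size.
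\end{abstract}

\section{Introduction}
Neural networks are increasingly used for estimation and testing in scientific studies, and the supporting theory needs bounds on their weights. In their sieve quasi-likelihood ratio test, Shen, Jiang, Sakhanenko and Lu (2022) use the networks
\begin{equation}\label{sieve}
\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}),\qquad
\sum_{j=0}^{r_n}|\alpha_j|\le V,\qquad |\gamma_{0,j}|+\|\gamma_j\|_1\le M,
\end{equation}
on $[-1,1]^d$, where $\sigma$ is the logistic function and only the width $r_n$ grows. Holding $M$ fixed lets them bound derivatives of all orders. It also makes the union of the sieves relatively compact, so the density theorems they invoke do not apply. Density returns when $V$ may grow (Hornik, 1993). This raises a question. With $M$ fixed, how large must $V$ be for the sieve to come within $u$ of a given function?

Much of the literature concerns a different regime. The rates of Barron (1993), Makovoz (1996), Chen and White (1999) and Siegel and Xu (2024) rely on hidden units that can be arbitrarily steep. Mhaskar (1996), De Ryck, Lanthaler and Mishra (2021) and Li, Mao and Xu (2026a,b) treat analytic activations, with rates expressed in the number of units. For bounded weights, Bartlett (1998) gave upper bounds on covering numbers at any depth, and Wu and Long (2022) bounded Kolmogorov widths through kernel spectra. The closest work is that of Attali (2026). He observed that shallow networks with bounded weights are bounded on a Bernstein ellipse, deduced that they cannot beat polynomials on non-analytic targets, and asked about deeper networks. This gives a necessary condition for approximation with small $V$. To our knowledge, neither a necessary and sufficient condition nor a sharp entropy or risk constant is available, even for one input and one hidden layer.

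In this paper, we obtain all three in every dimension and at every depth. For the sieve (\ref{sieve}), they are governed by the unbounded, non-convex domain
\begin{equation}\label{D1}
D_1=\{x+iy\in\C^d:\ \|y-\lambda x\|_\infty<\pi/M\ \text{ for some real }|\lambda|<\pi/M\}.
\end{equation}
Every network in the sieve is holomorphic on $D_1$. Our main step is a converse: \emph{every} holomorphic function on $D_1$ that is real on the cube can be approximated within $u$ with $V=u^{-o(1)}$. This connects the sieve to the theory of Kolmogorov's width problem for holomorphic functions (Nivoche, 2004; Zakharyuta, 2009; Bandtlow and Nivoche, 2022). It yields the exact weight exponent of each function, in the spirit of the Bernstein--Walsh theorem for polynomials. It also yields the minimax risk $(1+o(1))\,\sigma_0^2c(D_1)\log^d(V\sqrt n)/n$ under Gaussian errors of variance $\sigma_0^2$, where $c(D_1)$ is a normalized capacity. Sharp risks of this type are known for classical analytic classes (Golubev, Levit and Tsybakov, 1996). Here the sharp risk is attained by least squares over the networks themselves.

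Section 2 states general results for sieves of holomorphic functions. Section 3 verifies their conditions for sigmoid networks, and Section 4 evaluates the constants. Section 5 discusses limitations. The results of Section 2 are proved in the Supplementary Materials.

\section{Sieves of Holomorphic Type}
We observe
$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\ldots,n,$$
where $f_0$ belongs to the space $C(\X)$ of real continuous functions on $\X=[-1,1]^d$. The $X_i$ are i.i.d.\ from a law $P$ on $\X$ whose density $\varphi$ is positive almost everywhere. The errors are i.i.d., independent of the covariates, with mean $0$ and variance $\sigma_0^2\in(0,\infty)$. We write $\|\cdot\|$ for the $L_2(P)$-norm, $\|\cdot\|_n$ for its empirical version, and $\|\cdot\|_K$ for the supremum over $K$. For functions, $\|\cdot\|_\infty=\|\cdot\|_\X$, $\dist$ is the distance in this norm, and $\mathcal B$ is the unit ball of $C(\X)$.

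Let $\N\subset C(\X)$ be closed, convex and symmetric. The \emph{weight exponent} of $f\in C(\X)$ is
$$\beta(f)=\limsup_{u\downarrow0}\frac{\log V(f,u)}{\log(1/u)}\in[0,\infty],\qquad
V(f,u)=\inf\{V\ge1:\dist(f,V\N)\le u\}.$$
Given sieve spaces $\mathcal F_n$, the sieve estimator is any measurable $\hat f_n\in\mathcal F_n$ with
$$\mathbb Q_n(\hat f_n)\le\inf_{f\in\mathcal F_n}\mathbb Q_n(f)+\frac1n,\qquad
\mathbb Q_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2.$$

Call a domain $D\subset\C^d$ \emph{admissible} if it contains $\X$, is invariant under conjugation, is biholomorphic to a bounded domain, and carries a continuous plurisubharmonic (psh) function $\rho:D\to[0,1)$ with $\{\rho\le s\}$ compact for all $s<1$. For such a domain, put
$$\omega(z)=\sup\{v(z):v\text{ psh on }D,\ v\le1,\ v|_\X\le0\},\qquad D(t)=\{\omega<t\},\quad 0<t\le1,$$
and, with $dd^c=2i\partial\bar\partial$,
$$c(D)=\frac1{(2\pi)^d\,d!}\int_D(dd^c\omega)^d.$$
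The domains $D(t)$ increase to $D(1)=D$. The integral is the Bedford--Taylor capacity of $\X$ in $D$. When $d=1$, $\omega$ is the harmonic measure of $\partial D$ in $D\setminus\X$. We fix an admissible $D$ and impose three conditions.
\begin{itemize}
\item[(C1)] (\textbf{Extension}) The members of $\N$ extend holomorphically to $D$, and the extensions are uniformly bounded on each compact subset.
\item[(C2)] (\textbf{Richness}) If $f\in C(\X)$ extends holomorphically to $D$, then $\beta(f)=0$.
\item[(C3)] (\textbf{Sieve Space}) $\mathcal F_n\subset V_n\N$, where $V_n\ge1$ and $\log V_n=O(\log n)$, and
$$\sup_{f\in V_n\N}\dist(f,\mathcal F_n)=O(1/n).$$
\end{itemize}

\begin{remark}
\begin{enumerate}[(i)]
\item Condition (C1) survives when $D$ is shrunk, and on its own it gives only one-sided bounds. Condition (C2) makes them sharp.
\item If $\N$ is a ball of holomorphic functions, Theorems \ref{BW} and \ref{entropy} are in substance known from the work of Zakharyuta, Nivoche and Bandtlow cited above. We use (C2) to carry them over to $\N$.
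\item Condition (C3) allows a constant $V_n$.
\end{enumerate}
\end{remark}

\begin{theorem}\label{BW}
Assume (C1) and (C2). For $f\in C(\X)$ and $0<t\le1$,
$$\beta(f)\le\frac{1-t}{t}\quad\Longleftrightarrow\quad f\text{ extends holomorphically to }D(t).$$
\end{theorem}

Let $N(u,\N)$ be the covering number of $\N$. Let $\dim(u,\N)$ be the least dimension of a linear space that approximates every member of $\N$ within $u$.

\begin{theorem}\label{entropy}
Assume (C1) and (C2). In each of the norms $\|\cdot\|$ and $\|\cdot\|_\infty$, as $u\downarrow0$,
$$\dim(u,\N)\sim c(D)\log^d\frac1u,\qquad \log N(u,\N)\sim\frac{c(D)}{d+1}\log^{d+1}\frac1u.$$
\end{theorem}

The same constant determines the statistical risk, whatever the design density.

\begin{theorem}\label{risk}
Assume (C1)--(C3), and put $R_n=\sigma_0^2\,c(D)\log^d(V_n\sqrt n)/n$.
\begin{enumerate}[(i)]
\item Uniformly over $f_0$ with $\Delta_n:=\dist(f_0,V_n\N)\le1$,
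$$\big(\E\|\hat f_n-f_0\|^2\big)^{1/2}\le(1+o(1))R_n^{1/2}+3\Delta_n.$$
\item If the errors are Gaussian, then, with the infimum over all estimators,
$$\inf_{\tilde f}\sup_{f_0\in V_n\N}\E\|\tilde f-f_0\|^2\sim\sup_{f_0\in V_n\N}\E\|\hat f_n-f_0\|^2\sim R_n.$$
\end{enumerate}
\end{theorem}

Combining Theorems \ref{BW} and \ref{risk} identifies the functions that are estimated at a given rate.

\begin{corollary}\label{maxi}
Assume (C1)--(C3) with $V_n=n^a$, $a>0$. Fix $f_0\in C(\X)$ and $0<q\le1/2$. Then $\|\hat f_n-f_0\|=O_p(n^{-q'})$ for all $q'<q$ if and only if $f_0$ extends holomorphically to $D(q/(q+a))$.
\end{corollary}

\section{An Application to Sigmoid Networks}
Fix $M>0$, and write $\sigma(\tau)=(1+e^{-\tau})^{-1}$ and $\psi=\sigma-1/2$. Starting from
$$\N_{0,r}=\N_0=\{\gamma_0+\gamma^Tx:|\gamma_0|+\|\gamma\|_1\le1\},$$
define the networks with $\ell$ hidden layers by
$$\N_{\ell,r}=\Big\{\alpha_0+\sum_{j=1}^r\alpha_j\sigma(Mg_j):\ g_j\in\N_{\ell-1,r},\ \sum_{j=0}^r|\alpha_j|\le1\Big\}.$$
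The sieve (\ref{sieve}) is $V\N_{1,r_n}$. Let $\N_\ell$ be the closure of $\bigcup_r\N_{\ell,r}$ in $C(\X)$. It is the closed convex hull of
$$\mathcal D_\ell=\{\pm1\}\cup\{\pm\sigma(Mg):g\in\N_{\ell-1}\}.$$
Its members are bounded by $1$, and it contains $\psi(Mg)=\{\sigma(Mg)-\sigma(-Mg)\}/2$ for every $g\in\N_{\ell-1}$.

The poles of $\sigma$ are the odd multiples of $i\pi$, so $\sigma$ is holomorphic on
$$\Sigma=\C\setminus\{is:s\in\R,\ |s|\ge\pi\}.$$
The odd function $\Phi(\tau)=\tau/(\pi+\sqrt{\pi^2+\tau^2})$ maps $\Sigma$ conformally onto the unit disc and is real on $\R$. Set $D_0=\C^d$, and let $D_\ell$ be the component containing $\R^d$ of
\begin{equation}\label{Dl}
\{z\in D_{\ell-1}:\ Mg(z)\ne i\pi\text{ for all }g\in\N_{\ell-1}\}.
\end{equation}
Fefferman (1994) used the singularities of a single network to recover its weights. The set (\ref{Dl}) avoids the singularities of the whole class.

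\begin{prop}\label{domain}
For each $\ell\ge1$, $D_\ell$ is well defined and admissible, and $(\N_\ell,D_\ell)$ satisfies (C1). The domain $D_1$ is given by (\ref{D1}). Equivalently, $D_1=\{x+iy:h_x(y)<\pi/M\}$, where
\begin{equation}\label{hx}
h_x(y)=\max_{\gamma\in\Gamma_x}\gamma^Ty,\qquad \Gamma_x=\{\gamma\in\R^d:\|\gamma\|_1+|\gamma^Tx|\le1\}.
\end{equation}
\end{prop}

\begin{proof}
Suppose that $D_{\ell-1}$ is a conjugation-invariant domain containing $\R^d$, and that $\N_{\ell-1}$ is compact in the space $\Hol(D_{\ell-1})$ of holomorphic functions. This holds for $\ell=1$. By compactness, (\ref{Dl}) is open. Since $g(\bar z)=\overline{g(z)}$ and $\N_{\ell-1}$ is symmetric, it contains $\R^d$ and is conjugation-invariant.

On this set $Mg(z)\in\Sigma$. Indeed, if $Mg(z)=is$ with $|s|\ge\pi$, then $(\pi/s)g\in\N_{\ell-1}$ would violate (\ref{Dl}). So for $z$ in a compact subset of $D_\ell$, the values $Mg(z)$ form a compact subset of $\Sigma$, on which $\sigma$ is bounded. Montel's theorem gives (C1) and the compactness of $\N_\ell$ in $\Hol(D_\ell)$.

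The map $z\mapsto(\Phi(Mz_j))_{j\le d}$ takes $D_\ell$ biholomorphically onto a bounded domain. The function
\begin{equation}\label{rho}
\rho_\ell(z)=\max\{|\Phi(Mg(z))|:g\in\N_k,\ 0\le k<\ell\}
\end{equation}
is continuous, psh and less than $1$ on $D_\ell$. For $s<1$, a sequence in $\{\rho_\ell\le s\}$ is bounded, because the coordinate functions lie in $\N_0$. Any limit point $z$ is in $D_{\ell-1}$ by induction, and $Mg(z)\in\Phi^{-1}(\{|w|\le s\})$ for all $g\in\N_{\ell-1}$. Hence $z$ is in (\ref{Dl}), and therefore in $D_\ell$. This proves admissibility.

Finally, $x+iy$ lies outside (\ref{Dl}) for $\ell=1$ exactly when some $\gamma\in\Gamma_x$ has $\gamma^Ty=\pi/M$. The remaining set $\{h_x(y)<\pi/M\}$ is connected. By duality, $h_x(y)$ is the $\ell_\infty$-distance from $(0,y)$ to the line spanned by $(1,x)$, which gives (\ref{D1}).
\end{proof}

The next proposition is the heart of (C2). Its first two steps are an explicit form of the Fantappi\`e representation of Martineau and Aizenberg (see Andersson, Passare and Sigurdsson, 2004). The third uses M\"obius inversion, as in the inversion of Lambert transforms (Widder, 1950). We write $\|\nu\|$ for the total variation of a measure.

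\begin{prop}\label{key}
Let $J\ge1$, $\delta>0$ and $\Theta=\{\theta\in\R^J:\|\theta\|_1\le1\}$. There are a compact $K\subset\Sigma$ and a constant $C$ with the following property. If $F\in\Hol(\Sigma^J)$ satisfies $F(-\zeta)=-F(\zeta)$ and $\|F\|_{K^J}\le1$, then for each $u\in(0,1]$ there is a complex measure $\nu$ on $\Theta$ with
$$\|\nu\|\le Cu^{-\delta},\qquad \sup_{\zeta\in[-M,M]^J}\Big|F(\zeta)-\int\psi(\theta^T\zeta)\,d\nu(\theta)\Big|\le u.$$
\end{prop}

\begin{proof}
Let $I_\eta\subset\C$ and $\Theta_\eta\subset\C^J$ be the closed $\eta$-neighborhoods of $[-1,1]$ and $\Theta$, the latter in the $\ell_1$-norm. Take $\eta\le\min\{1,\pi/(14M)\}$. Then $I_\eta\Theta_\eta\subset\Theta_{3\eta}$ and $I_\eta\Theta_{3\eta}\subset\Theta_{7\eta}$. Throughout, $\zeta\in[-M,M]^J$. For $\theta\in\Theta_{7\eta}$, the number $\theta^T\zeta$ lies in the closed $\pi/2$-neighborhood $T$ of $[-M,M]$, a compact convex subset of $\Sigma$. The measures $\nu_1,\nu_2,\nu_3$ below do not depend on $\zeta$, and their norms are bounded in terms of $\eta$ and $J$ only.

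\emph{Step 1.} The map $s\mapsto i\pi/s$ takes the complement of $[-1,1]$ in the Riemann sphere onto $\Sigma$. Let $K$ be the image of $\partial I_\eta$. Cauchy's formula for the exterior of $I_\eta$, applied in each variable, gives
$$F(\zeta)=\frac1{(2\pi i)^J}\oint_{(\partial I_\eta)^J}F\Big(\frac{i\pi}{s_1},\ldots,\frac{i\pi}{s_J}\Big)\prod_{j=1}^J\Big(1-\frac{s_j\zeta_j}{i\pi}\Big)^{-1}\frac{ds_j}{s_j}.$$
The numbers $A_j=1-s_j\zeta_j/(i\pi)$ have positive real parts. Feynman's identity therefore gives $\prod_jA_j^{-1}=\int(\sum_j\lambda_jA_j)^{-J}d\lambda$, where $d\lambda$ is the uniform probability on the simplex $\{\lambda_j\ge0,\sum_j\lambda_j=1\}$. Since $(\lambda_js_j)_j\in\Theta_\eta$, we obtain a measure $\nu_1$ on $\Theta_\eta$ with
$$F(\zeta)=\int\Big(1-\frac{\theta^T\zeta}{i\pi}\Big)^{-J}d\nu_1(\theta).$$

\emph{Step 2.} If $sw\ne1$ whenever $|s-1|\le\eta$, the residue theorem gives
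$$(1-w)^{-J}=\frac1{2\pi i}\oint_{|s-1|=\eta}\frac{s^{J-1}}{(s-1)^J}\,\frac{ds}{1-sw}.$$
This applies to $w=\theta^T\zeta/(i\pi)$ and replaces the exponent $-J$ by $-1$. The odd part of $(1-\tau/(i\pi))^{-1}$ is $-(i\pi/2)R(\tau)$, where $R(\tau)=2\tau/(\tau^2+\pi^2)$. As $F$ is odd, $F(\zeta)=\int R(\theta^T\zeta)\,d\nu_2(\theta)$ for a measure $\nu_2$ on $\Theta_{3\eta}$.

\emph{Step 3.} The partial fraction expansion of $\psi(\tau)=\frac12\tanh(\tau/2)$ and its M\"obius inverse are
$$\psi(\tau)=\sum_{k\ge1\text{ odd}}\frac1kR(\tau/k),\qquad R(\tau)=\sum_{k\ge1\text{ odd}}\frac{\mu(k)}k\psi(\tau/k),\qquad\tau\in T.$$
The inversion is justified because the terms of the double series are $O((jk)^{-2})$. Let $\tau=\theta^T\zeta$ with $\theta\in\Theta_{3\eta}$. The function $s\mapsto\psi(s\tau)$ is holomorphic near $I_\eta$ and vanishes at $0$. Subtracting Cauchy's formula at $0$ from that at $1/k$ gives
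$$R(\tau)=\frac1{2\pi i}\oint_{\partial I_\eta}\psi(s\tau)\sum_{k\ge1\text{ odd}}\frac{\mu(k)}{k^2s(s-1/k)}\,ds,$$
and the series is bounded by $2\eta^{-2}$ on the contour. Hence $F(\zeta)=\int\psi(\theta^T\zeta)\,d\nu_3(\theta)$ for a measure $\nu_3$ on $\Theta_{7\eta}$.

\emph{Step 4.} It remains to replace the complex weights by real weights in $\Theta$. By the classical Bernstein--Walsh theorem, there are polynomials $q_k$ of degree at most $k$ with $\|\psi-q_k\|_T\le Ce^{-ak}$, where $a>0$ depends only on $M$. Choose $b\in(0,a)$ with $b/(a-b)\le\delta$.

Every point of $\Theta$ lies in a nondegenerate parallelepiped contained in $\Theta$. Bernstein's ellipse inequality, applied in each coordinate, shows that $|p|\le e^{b\deg p}\|p\|_\Theta$ for all polynomials $p$ on some complex neighborhood of that parallelepiped. The union of these neighborhoods contains $\Theta_{7\eta}$ for small $\eta$, and we now fix such an $\eta$. Then $|\int p\,d\nu_3|\le Ce^{bk}\|p\|_\Theta$ for $\deg p\le k$. The Hahn--Banach and Riesz theorems give a measure $\nu$ on $\Theta$, with $\|\nu\|\le Ce^{bk}$, that agrees with $\nu_3$ on these polynomials. Consequently,
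$$\Big|F(\zeta)-\int\psi(\theta^T\zeta)\,d\nu\Big|=\Big|\int(\psi-q_k)(\theta^T\zeta)\,d(\nu_3-\nu)\Big|\le Ce^{-(a-b)k}.$$
Take the least $k$ that makes the right side at most $u$.
\end{proof}

We next approximate products of the functions appearing in (\ref{rho}), at a cost that does not depend on their exponents.

\begin{prop}\label{products}
For $\ell,J\ge1$ and $\delta>0$, there is a constant $C$ such that
$$\prod_{k=0}^{\ell-1}\prod_{j=1}^J\Phi(Mg_{kj})^{a_{kj}}\in Cu^{-\delta}\N_\ell+u\mathcal B$$
for all $u\in(0,1]$, all $g_{kj}\in\N_k$ and all integers $a_{kj}\ge0$.
\end{prop}

\begin{proof}
Let $g_0,\ldots,g_J\in\N_{\ell-1}$ and $g_{J+1}=1$. Given integers $a_j\ge0$, let $\iota\in\{0,1\}$ have the parity of $\sum_ja_j$. The function
$$F(\zeta)=(\zeta_0/M)(\zeta_{J+1}/M)^\iota\prod_{j=1}^J\Phi(\zeta_j)^{a_j}$$
is odd, and it is bounded on compact subsets of $\Sigma^{J+2}$ uniformly in the exponents. Apply Proposition \ref{key}, substitute $\zeta_j=Mg_j(x)$, and take real parts. Since $\psi(M\sum_j\theta_jg_j)\in\N_\ell$ for real $\theta$ with $\|\theta\|_1\le1$,
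\begin{equation}\label{onelayer}
g_0\prod_{j=1}^J\Phi(Mg_j)^{a_j}\in Cu^{-\delta}\N_\ell+u\mathcal B.
\end{equation}
Taking $g_0=1$ settles $\ell=1$. For $\ell>1$, by induction, the product over $k<\ell-1$ is within $u$ of $Cu^{-\delta}g_0$ for some $g_0\in\N_{\ell-1}$ and $C\ge1$. The other factors are bounded by $1$. Applying (\ref{onelayer}) with accuracy $u^{1+\delta}/C$ gives total error $2u$ and weight $C'u^{-2\delta-\delta^2}$. Since $\delta$ is arbitrary, the claim follows.
\end{proof}

We can now prove the main result for networks.

\begin{theorem}\label{main}
For all $d,L\ge1$ and $M>0$, the pair $(\N_L,D_L)$ satisfies (C1) and (C2). If $V_n\ge1$, $\log V_n=O(\log n)$ and $r_n/\log^dn\to\infty$, then $\mathcal F_n=V_n\N_{L,r_n}$ satisfies (C3). Hence Theorems \ref{BW}--\ref{risk} and Corollary \ref{maxi} hold for these networks with $D=D_L$.
\end{theorem}

\begin{proof}
Condition (C1) is Proposition \ref{domain}. For (C2) we use Oka's method of embedding an analytic polyhedron in a polydisc. Let $f\in\Hol(D_L)$ be real on $\X$. Put $s_0=\Phi(M)$, so that $\rho_L\le s_0$ on $\X$, and take $s_0<s_1<s_2<s_3<1$. The set $U=\{\rho_L<s_3\}$ is relatively compact in $D_L$, and $\rho_L=s_3$ on $\partial U$. So there are finitely many functions $\phi_1,\ldots,\phi_J$ of the form $\Phi(Mg)$, with $g\in\bigcup_{k<L}\N_k$, such that $\max_j|\phi_j|>s_2$ on $\partial U$. We include $\Phi(Mz_1),\ldots,\Phi(Mz_d)$ among them.

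The map $\phi=(\phi_1,\ldots,\phi_J)$ is then a proper injective immersion of
$$W=\{z\in U:\max_j|\phi_j(z)|<s_2\}\supset\X$$
into the polydisc of radius $s_2$. By Cartan's extension theorem (H\"ormander, 1990, Section 7.4), a holomorphic function on a closed complex submanifold of a polydisc extends to the polydisc. Thus $f=\sum_{a\in\mathbb Z_+^J}c_a\phi^a$ on $\X$, with $\sum_a|c_a|s_1^{|a|}<\infty$.

The terms with $|a|>k$ contribute at most $C(s_0/s_1)^k$ on $\X$, and $\sum_{|a|\le k}|c_a|\le Cs_1^{-k}$. Approximate each $\phi^a$ with $|a|\le k$ within $s_0^k$ by Proposition \ref{products}. This gives
$$\dist\big(f,\,Cs_1^{-k}s_0^{-\delta k}\N_L\big)\le C(s_0/s_1)^k\quad\text{for all }k,$$
and hence
$$\beta(f)\le\frac{\log(1/s_1)+\delta\log(1/s_0)}{\log(s_1/s_0)}.$$
Letting $\delta\downarrow0$ and $s_1\uparrow1$ proves (C2).

For (C3), let $S_k$ truncate the Chebyshev expansion to degrees less than $k$ in each variable. By (C1), $\|h-S_kh\|_\infty\le Ce^{-bk}$ for some $b>0$ and all $h\in\N_\ell$, $\ell\le L$. Since $\mathcal D_\ell$ is compact, Carath\'eodory's theorem gives a convex combination $g$ of $k^d+1$ of its members with $S_kg=S_kh$. Then $\|g-h\|_\infty\le2Ce^{-bk}$. Induction on $\ell$ and the Lipschitz continuity of $\sigma$ give
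$$\sup_{h\in\N_L}\dist(h,\N_{L,r})\le C\exp(-b'r^{1/d})$$
for some $b'>0$, and (C3) follows.
\end{proof}

\begin{remark}
Consider (\ref{sieve}) with $V=n^a$ and $r_n=\lfloor n^{1/2}\rfloor$. The rate $o(n^{-1/4})$ required by Shen et al.\ (2022) is possible only if $f_0$ extends holomorphically to $D_1(1/(1+4a))$. It is achieved if $f_0$ extends to $D_1(t)$ for some larger $t$. The regression function in their simulation is entire, so its squared risk is $O(\log^dn/n)$ for every $M>0$ and $a>0$.
\end{remark}

\section{Evaluation of the Constants}
For one input and one hidden layer the constants are explicit. Let $\mathbf F(\cdot,k)$ and $\mathbf K(k)$ be the incomplete and complete elliptic integrals of the first kind with modulus $k$.

\begin{prop}
Let $d=L=1$, $p=(2/\pi)\arctan(\pi/M)$ and $A(y)=\int_0^y\cos^ps\,ds$. Define $b>0$ by $\int_0^b\cosh^ps\,ds=(M/\pi)A(\pi/2)$, and put $k=\tanh b$ and $k'=\sqrt{1-k^2}$. Then
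$$c(D_1)=\frac{2\mathbf K(k)}{\pi\mathbf K(k')}.$$
If $M'>M$ and $y\in(0,\pi/2)$ solves $A(y)=(M/M')A(\pi/2)$, then the steeper unit $f(x)=\sigma(M'x)$ has
$$\beta(f)=\frac{\mathbf K(k')}{\mathbf F(\arctan(k^{-1}\tan y),k')}-1.$$
\end{prop}

\begin{proof}
Here $D_1=\{z:|\Im z|<(\pi/M)(1+|\Re z|)\}$. The Schwarz--Christoffel map
$$\Psi(w)=\frac{\pi}{MA(\pi/2)}\int_0^w\cosh^ps\,ds$$
takes the strip $|\Im w|<\pi/2$ conformally onto $D_1$. It sends $[-b,b]$ to $\X$ and $iy$ to $i\pi/M'$. The substitution $\tanh w=k\,\mathrm{sn}(\xi,k)$ identifies the upper half of the strip with the rectangle $|\Re\xi|<\mathbf K(k)$, $0<\Im\xi<\mathbf K(k')$. The bottom corresponds to $\X$, the top to the upper boundary of $D_1$, and the sides to $\R\setminus\X$. By reflection, $\omega=\Im\xi/\mathbf K(k')$. The two halves together give flux $4\mathbf K(k)/\mathbf K(k')$, which equals $2\pi c(D_1)$.

The poles of $f$ lie on the imaginary axis, along which $\omega$ increases with $|z|$. So $f$ extends to $D_1(t)$ exactly when $t\le\omega(i\pi/M')$. The identity $\mathrm{sn}(is,k)=i\,\mathrm{sc}(s,k')$ evaluates this number, and Theorem \ref{BW} finishes the proof.
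\end{proof}

If $M\to\infty$ with $M'/M$ fixed, then $p\to0$, $k\to1$ and $\beta(f)\to M'/M-1$. Imitating a unit of twice the permitted slope therefore costs output weights of about $1/u$.

In higher dimensions the capacity of a thin domain is asymptotic to a volume. The limiting density below is analogous to the one found by Bedford and Taylor (1986) for equilibrium measures of real convex sets.

\begin{prop}\label{weyl}
Let $h_x$, $x\in\R^d$, be norms on $\R^d$ with $h_x(y)$ jointly continuous, and let $\Gamma_x$ be the dual unit balls. If $G_\kappa=\{x+iy:h_x(y)<\kappa\}$ is admissible for all $\kappa>0$, then
$$c(G_\kappa)\sim(2\pi\kappa)^{-d}\int_\X\vol(\Gamma_x)\,dx\qquad\text{as }\kappa\downarrow0.$$
\end{prop}

\begin{proof}
Let $\omega_\kappa$ be the function $\omega$ of $G_\kappa$, and put $v_{\kappa,a}(w)=\omega_\kappa(a+\kappa w)$ for $a\in\R^d$. For $a$ interior to $\X$, we claim that $v_{\kappa,a}(w)\to h_a(\Im w)$ locally uniformly on $\{h_a(\Im w)<1\}$.

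For the upper bound, let $w=x+iy$ range over a compact set on which $h_a(y)<\lambda<1$, and fix $R>0$. When $y=0$, $v_{\kappa,a}(w)=0$ for small $\kappa$. Otherwise, for small $\kappa$ uniformly in $w$, the function $\tau\mapsto v_{\kappa,a}(x+\tau\lambda y/h_a(y))$ is subharmonic on the rectangle $|\Re\tau|\le R$, $0\le\Im\tau\le1$. It is at most $1$ and vanishes on the bottom side. By the maximum principle it is at most $\Im\tau+(\Re(\tau^2)+1)/R^2$. Hence $v_{\kappa,a}(w)\le h_a(y)/\lambda+R^{-2}$.

For the lower bound, fix $\lambda>1$. Choose $s>0$ with $h_a\le\lambda h_x$ for $|x-a|\le s$. Choose $A$ with $|y|\le A\kappa$ on $G_\kappa\cap\{|x-a|\le s\}$. On this set,
$$\frac{h_a(y)}{\lambda\kappa}-\frac{|x-a|^2-|y|^2+A^2\kappa^2}{s^2}$$
is psh, is less than $1$, and is negative where $y=0$ or $|x-a|=s$. Its positive part, extended by zero, competes in the definition of $\omega_\kappa$. So $v_{\kappa,a}(w)\ge h_a(\Im w)/\lambda-O(\kappa^2)$, and the claim follows.

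For smooth convex $h$, the measure $(dd^ch(\Im w))^d$ has density $d!\det\nabla^2h(\Im w)$. The Monge--Amp\`ere operator is weakly continuous under locally uniform convergence (Klimek, 1991, Chapter 3). The subdifferential of $h_a$ at $0$ is $\Gamma_a$, so $(dd^cv_{\kappa,a})^d$ tends weakly to $d!\,\vol(\Gamma_a)$ times Lebesgue measure on $\R^d$. Take a continuous, compactly supported probability density $\chi$ on $\R^d$. Since $(dd^c\omega_\kappa)^d$ is carried by $\X$, Fubini's theorem gives
$$\kappa^d\int(dd^c\omega_\kappa)^d=\int_{\R^d}\Big[\int\chi(\Re w)(dd^cv_{\kappa,a})^d\Big]da.$$
The bracket vanishes unless $a$ is within $O(\kappa)$ of $\X$. It is uniformly bounded by the Chern--Levine--Nirenberg inequality, because $0\le v_{\kappa,a}\le1$ on a fixed complex neighborhood of the support of $\chi$. Dominated convergence completes the proof.
\end{proof}

\begin{corollary}
\begin{enumerate}[(i)]
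\item As $M\to\infty$,
$$c(D_1)\sim\Big(\frac M{2\pi^2}\Big)^d\int_\X\vol\{\gamma:\|\gamma\|_1+|\gamma^Tx|\le1\}\,dx.$$
\item For fixed $M$, as $L\to\infty$, the exact order of $c(D_L)$ is $1$ if $M<4$, $L^{d/2}$ if $M=4$, and $(M/4)^{dL}$ if $M>4$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Proposition \ref{weyl} with (\ref{hx}). For (ii), put $\kappa_1=\pi/M$ and $\kappa_{j+1}=(2/M)\arctan(2\kappa_j)$. This sequence decreases, and we claim that
\begin{equation}\label{tubes}
\{\|y\|_\infty<\kappa_L\}\subset D_L\subset\{h_x(y)<\kappa_L\}.
\end{equation}
For real $a$ and $|s|<\pi$,
$$|\Im\sigma(a+is)|=\frac{|\sin s|}{2(\cosh a+\cos s)}\le\frac12\tan\frac{|s|}2.$$
By induction on $\ell<L$, the tube on the left of (\ref{tubes}) lies in $D_\ell$, and $\max_{g\in\N_\ell}|\Im g(z)|<\kappa_{L-\ell}\le\pi/M$ at each of its points. This gives the first inclusion. Suppose next that $z=x+iy\in D_L$ and $h_x(y)\ge\kappa_L$. Some $g_0\in\N_0$ has $g_0(z)=i\kappa_L$. The functions $g_\ell=\psi(Mg_{\ell-1})\in\N_\ell$ then satisfy $g_\ell(z)=i\kappa_{L-\ell}$. So $Mg_{L-1}(z)=i\pi$, a contradiction.

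If $M<4$, the recursion has slope $4/M>1$ at $0$, so $\kappa_L$ has a positive limit. If $M=4$, then $\kappa_L\to0$ and $\kappa_{L+1}^{-2}-\kappa_L^{-2}\to8/3$. If $M>4$, then $\kappa_L\asymp(4/M)^L$. Capacity does not increase when the domain grows, so (\ref{tubes}) and Proposition \ref{weyl} give $c(D_L)\asymp\kappa_L^{-d}$ in each case.
\end{proof}

For $d=1$, part (i) reads $c(D_1)\sim2M\log2/\pi^2$. The largest Bernstein ellipse in $D_1$ gives only the upper bound $1/\operatorname{arsinh}(\pi/M)\sim M/\pi$, which is too large by the factor $\pi/(2\log2)\approx2.27$.

\section{Discussion}
Fixing a bound on the hidden weights amounts to choosing a complex domain. Up to subpolynomial factors in the output weights, the networks behave like the full space of holomorphic functions on that domain. The depth and the bound $M$ affect the weight exponent, the leading term of the entropy and the asymptotic minimax risk only through it. A fixed $V$ does not affect the leading constants.

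The results have limitations. Theorem \ref{BW} determines exponents and does not decide membership in $V\N_L$ for a fixed $V$. For example, $f(x)=x_1$ has $\beta(f)=0$ but belongs to no $V\N_L$, because the extensions of those functions are bounded on $\R^d$. The capacity is evaluated in closed form only for $d=L=1$. The asymptotics are in $\log n$ with $d$ fixed, so they may take effect slowly. We also assume that the least squares problem is solved to accuracy $1/n$.

The conditions of Section 2 do not refer to an architecture. They offer a route to other analytic activations and weight constraints, where the main task would again be to verify (C2).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andersson, M., Passare, M. and Sigurdsson, R. (2004). \emph{Complex Convexity and Analytic Functionals}. Birkh\"auser.

Attali, J.-G. (2026). Analytic regularity and approximation limits of coefficient-constrained shallow networks. arXiv:2601.04914.

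Bandtlow, O. F. and Nivoche, S. (2022). New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. \emph{J. Eur. Math. Soc.} 24. arXiv:1906.00918.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39.

Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks. \emph{IEEE Trans. Inform. Theory} 44.

Bedford, E. and Taylor, B. A. (1986). The complex equilibrium measure of a symmetric convex set in $\R^n$. \emph{Trans. Amer. Math. Soc.} 294.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.

Chen, X. and White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. \emph{IEEE Trans. Inform. Theory} 45.

De Ryck, T., Lanthaler, S. and Mishra, S. (2021). On the approximation of functions by tanh neural networks. \emph{Neural Networks} 143.

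Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Golubev, Y. K., Levit, B. Y. and Tsybakov, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. \emph{Bernoulli} 2.

H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.

Hornik, K. (1993). Some new results on neural network approximation. \emph{Neural Networks} 6.

Klimek, M. (1991). \emph{Pluripotential Theory}. Oxford University Press.

Li, J., Mao, T. and Xu, J. (2026a). Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520.

Li, J., Mao, T. and Xu, J. (2026b). Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276.

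Makovoz, Y. (1996). Random approximants and neural networks. \emph{J. Approx. Theory} 85.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation} 8.

Nivoche, S. (2004). Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the $\epsilon$-entropy. \emph{Invent. Math.} 158.

Shen, X., Jiang, C., Sakhanenko, L. and Lu, Q. (2022). A sieve quasi-likelihood ratio test for neural networks with applications to genetic association studies. arXiv:2212.08255.

Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24.

Widder, D. V. (1950). An inversion of the Lambert transform. \emph{Math. Mag.} 23.

Wu, L. and Long, J. (2022). A spectral-based analysis of the separation between two-layer neural networks and linear methods. \emph{J. Mach. Learn. Res.} 23.

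Zakharyuta, V. (2009). Kolmogorov problem on widths asymptotics and pluripotential theory. \emph{Contemp. Math.} 481.\par}

\newpage
\section*{Supplementary Materials}
For $0<t<1$, let $A_t$ be the complex Hilbert space of Lebesgue square integrable holomorphic functions on $D(t)$. Let $H_t$ be the real subspace of functions that are real on $\X$, and let $\mathcal E_t$ be its unit ball. Since $D(t)$ is connected and conjugation-invariant, $A_t$ is the complexification of $H_t$. We use Lemmas \ref{omega} and \ref{interp} from the last subsection throughout. Constants $C$ may change from line to line.

\subsection*{Proof of Theorem \ref{BW}}
We first compare $\N$ with the ellipsoids $\mathcal E_t$.

\begin{lemma}\label{sandwich}
Assume (C1) and (C2). For $0<t<1$ and $b>(1-t)/t$, there is a constant $C\ge1$ such that
$$\N\subset C\mathcal E_t,\qquad \mathcal E_t\subset Cu^{-b}\N+u\mathcal B\quad(0<u\le1).$$
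\end{lemma}

\begin{proof}
The first inclusion follows from (C1). For the second, choose $0<\delta<s<t$ with $(1-s+\delta)/(s-\delta)\le b$. The set
$$S=\{g\in\Hol(D):\dist(\Re g|_\X,u^{-\delta}\N)\le u\text{ for all }0<u\le1\}$$
is closed, convex and symmetric. It is absorbing by (C2), because $\Re g|_\X$ extends to $D$ as $\{g(z)+\overline{g(\bar z)}\}/2$. By Baire's theorem, $S$ is a neighborhood of $0$ in the Fr\'echet space $\Hol(D)$. So it contains $\{g:\|g\|_K\le a\}$ for some compact $K\subset D$ and $a>0$.

Take $\chi\in C_c^\infty(D(t))$ with $\chi=1$ on $D(s)$. Let $f\in\mathcal E_t$ and $k\ge0$. The domain $D$ is pseudoconvex, $2k\omega$ is psh, and the form $f\bar\partial\chi$ is $\bar\partial$-closed. By Theorem 4.4.2 of H\"ormander (1990), the equation $\bar\partial v=f\bar\partial\chi$ has a solution with
$$\int_D|v|^2e^{-2k\omega}(1+|z|^2)^{-2}\le\int_D|f\bar\partial\chi|^2e^{-2k\omega}\le Ce^{-2ks}.$$
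The function $g=\chi f-v$ is holomorphic on $D$, and $v=f-g$ is holomorphic on $D(\delta)$. The mean value inequality gives
$$\|f-g\|_\infty\le Ce^{-k(s-\delta)},\qquad\|g\|_K\le Ce^{k(1-s)}.$$
Hence $g\in Ce^{k(1-s)}S$. Taking $u=e^{-k}$ in the definition of $S$ yields
$$\dist\big(f,Ce^{k(1-s+\delta)}\N\big)\le Ce^{-k(s-\delta)},$$
with $C$ independent of $f$ and $k$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{BW}]
If $f$ extends to $D(t)$, then $f\in H_s$ for every $s<t$. Lemma \ref{sandwich} gives $\beta(f)\le(1-s)/s$, and we let $s\uparrow t$.

Conversely, suppose $\beta(f)\le(1-t)/t<b$. For large $j$, there are $g_j\in e^{bj}\N$ with $\|f-g_j\|_\infty\le e^{-j}$. Fix $s<1$ and put $h_j=g_{j+1}-g_j$. Then $|h_j|\le Ce^{-j}$ on $\X$ and $|h_j|\le Ce^{bj}$ on $D(s)$. Applying Lemma \ref{omega}(ii) to $(j+\log|h_j/C|)/((1+b)j)$ gives
$$|h_j|\le C\exp\{j[(1+b)\omega/s-1]\}\quad\text{on }D(s).$$
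So $g_j$ converges locally uniformly on $D(s/(1+b))$ to an extension of $f$. These extensions are consistent, since the domains are connected and contain $\X$. Let $s\uparrow1$ and $b\downarrow(1-t)/t$.
\end{proof}

\subsection*{Proof of Theorem \ref{entropy}}
The restriction map $H_t\to L_2(P)$ is compact and injective. So $H_t$ has an orthonormal basis $(e_j)$ that is orthogonal in $L_2(P)$, with $s_j=\|e_j\|\downarrow0$. It is also an orthonormal basis of $A_t$. Put $m_t(u)=\#\{j:s_j>u\}$. For $h\in A_t$, let $h''$ be the part of its expansion with $j>m_t(u)$. By Lemma \ref{interp}, for every $\delta\in(0,1)$,
\begin{equation}\label{tail}
\|h''\|\le u\|h\|_{A_t},\qquad\|h''\|_\infty\le C_\delta u^{1-\delta}\|h\|_{A_t}.
\end{equation}

\begin{lemma}\label{count}
As $u\downarrow0$, $m_t(u)\sim t^{-d}c(D)\log^d(1/u)$.
\end{lemma}

\begin{proof}
We use Theorem 1.1 of Bandtlow and Nivoche (2022). It concerns a strictly hyperconvex domain $G\subset\C^d$, meaning that $G=\{\varrho<0\}$ for a continuous psh exhaustion $\varrho:\Omega\to(-\infty,1)$ of a bounded domain $\Omega$. For a non-pluripolar compact $K\subset G$ with Bedford--Taylor capacity $C(K,G)$, it states that the Kolmogorov widths $d_m$ in $C(K;\C)$ of the unit ball of $H^\infty(G)$ satisfy
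$$-m^{-1/d}\log d_m\to2\pi\{d!/C(K,G)\}^{1/d}.$$
Let $k_t(u)$ be the least complex dimension needed to approximate the unit ball of $H^\infty(D(t))$ within $u$, uniformly on $\X$. By Lemma \ref{omega}, the theorem gives $k_t(u)\sim t^{-d}c(D)\log^d(1/u)$.

For $s<t$, the unit ball of $A_t$ is bounded in $H^\infty(D(s))$. Its widths in $L_2(P)$ are the $s_j$, so $m_t(u)\le k_s(u/C)$. In the other direction, the unit ball of $H^\infty(D(t))$ is bounded in $A_t$, so (\ref{tail}) gives $k_t(Cu^{1-\delta})\le m_t(u)$. Let $s\uparrow t$ and $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
In $L_2(P)$ we have $\dim(u,\mathcal E_t)=m_t(u)$. Comparing volumes in the first $m_t(u)$ coordinates gives
$$\log N(u,\mathcal E_t)\ge\sum_{s_j>u}\log\frac{s_j}u,\qquad \log N(2u,\mathcal E_t)\le\sum_{s_j>u}\log\frac{3s_j}u,$$
where the second cover has its centers in $\mathcal E_t$. By Lemma \ref{count}, both sums are asymptotic to
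$$\int_u^\infty m_t(s)\frac{ds}s\sim\frac{t^{-d}c(D)}{d+1}\log^{d+1}\frac1u.$$
By Lemma \ref{interp}, the second cover is also a $Cu^{1-\delta}$-cover in $\|\cdot\|_\infty$. Together with (\ref{tail}) and $\N\subset C\mathcal E_t$, this gives both upper bounds in $\|\cdot\|_\infty$, on letting $\delta\downarrow0$ and $t\uparrow1$.

By Lemma \ref{sandwich}, a subspace or finite set that approximates $\N$ within $u^{1+b}/C$ yields, after rescaling, one that approximates $\mathcal E_t$ within $2u$. Letting $t\uparrow1$ and $b\downarrow0$ gives both lower bounds in $\|\cdot\|$. Since $\|\cdot\|\le\|\cdot\|_\infty$, the proof is complete.
\end{proof}

\subsection*{Proofs of Theorem \ref{risk} and Corollary \ref{maxi}}
Write $\Lambda_n=V_n\sqrt n$ and $\phi_j=e_j/s_j$. The $\phi_j$ are orthonormal in $L_2(P)$.

\begin{proof}[Proof of Theorem \ref{risk}(i)]
Fix $t<1$ and $\eta>0$. Put $u=\Lambda_n^{-1}n^{-\eta}$ and $m=m_t(u)$. Lemma \ref{count} gives
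\begin{equation}\label{mbound}
m\le(1+o(1))t^{-d}(1+2\eta)^dc(D)\log^d\Lambda_n
\end{equation}
and
$$\sum_{j>m}s_j^2\le\sum_{k\ge0}4^{-k}u^2m_t(2^{-k-1}u)\le Cu^2\log^dn.$$

We first bound the empirical error. The set $V_n\N$ is compact by (C1). Let $\bar f$ minimize $\mathbb Q_n$ over it, and let $f^*$ be a member with $\|f^*-f_0\|_\infty=\Delta_n$. Put $h=\bar f-f^*$, so that $\|h\|_{A_t}\le CV_n$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of the vectors $(e_j(X_i))_{i\le n}$, $j\le m$. By convexity and the Cauchy--Schwarz inequality,
$$\|h\|_n^2\le\langle\epsilon+f_0-f^*,h\rangle_n\le(\|\Pi\epsilon\|_n+\Delta_n)\|h\|_n+Z,$$
where $Z=CV_n\{\sum_{j>m}\langle(I-\Pi)\epsilon,e_j\rangle_n^2\}^{1/2}$. Hence $\|h\|_n\le\|\Pi\epsilon\|_n+\Delta_n+Z^{1/2}$. Conditioning on the covariates gives
$$\E\|\Pi\epsilon\|_n^2\le\frac{\sigma_0^2m}n,\qquad \E Z\le CV_n\Big(\frac1n\sum_{j>m}s_j^2\Big)^{1/2}=o(1/n).$$
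Also $\mathbb Q_n(\bar f)^{1/2}\le\|\epsilon\|_n+1$. Convexity and (C3) therefore give
$$\|\hat f_n-\bar f\|_n^2\le\mathbb Q_n(\hat f_n)-\mathbb Q_n(\bar f)\le C(1+\|\epsilon\|_n)/n.$$
It follows that
\begin{equation}\label{emp}
\big(\E\|\hat f_n-f^*\|_n^2\big)^{1/2}\le\sigma_0\sqrt{m/n}+\Delta_n+O(n^{-1/2}).
\end{equation}

We now pass to the population norm. Since $\log(1/u)=O(\log n)$, we may take $\delta$ so small in (\ref{tail}) and Lemma \ref{interp} that, for large $n$,
$$\sup_{g\in2V_n\N}\|g''\|_\infty=o(n^{-1/2}),\qquad\max_{j\le m}\|\phi_j\|_\infty\le n^{1/16}.$$
By Hoeffding's inequality, all entries of the matrix $(\langle\phi_j,\phi_k\rangle_n)_{j,k\le m}$ are within $n^{-1/8}$ of those of the identity, outside an event of probability at most $2m^2e^{-\sqrt n/2}$. As $mn^{-1/8}\to0$, outside this event
$$\|g\|\le(1+o(1))\|g\|_n+o(n^{-1/2})\qquad\text{for all }g\in2V_n\N.$$
On the event we use $\|\hat f_n-f^*\|\le CV_n$, which contributes $o(1/n)$ to the squared risk. Combine this with (\ref{mbound}), (\ref{emp}) and $\|f^*-f_0\|\le\Delta_n$, and let $t\uparrow1$ and $\eta\downarrow0$.
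\end{proof}

\begin{proof}[Proof of Theorem \ref{risk}(ii)]
By (i), only the lower bound remains. Fix $A>0$, and $t<1$ and $b$ with $(1-t)/t<b<1/4$. Put $m=m_t(\Lambda_n^{-1+4b})$ and
$$g_a=\sigma_0n^{-1/2}\sum_{j\le m}a_j\phi_j,\qquad a\in[-A,A]^m.$$
Then $\|g_a\|_{A_t}\le\sigma_0A\sqrt m\,V_n\Lambda_n^{-4b}=o(V_n\Lambda_n^{-3b})$. For large $n$, Lemma \ref{sandwich} with $u=\Lambda_n^{-3}$ gives $f_a\in V_n\N$ with $\|f_a-g_a\|_\infty\le n^{-3/2}$. By Pinsker's inequality, the laws of the sample under $f_a$ and $g_a$ differ by $O(1/n)$ in total variation.

In the model $\{g_a\}$, the Fisher information of the sample for each $a_j$ equals $1$. Give the $a_j$ independent priors with density $A^{-1}\cos^2(\pi a_j/(2A))$, whose information is $\pi^2/A^2$. By the van Trees inequality (Gill and Levit, 1995), every estimator of $a_j$ has Bayes quadratic risk at least $(1+\pi^2/A^2)^{-1}$.

Given an estimator $\tilde f$, let $\tilde g$ be its $L_2(P)$-projection onto the convex set $\{g_a\}$. Then $\|\tilde g-g_a\|\le\|\tilde f-f_a\|+n^{-3/2}$. Also $\|\tilde g-g_a\|^2\le4A^2\sigma_0^2m/n$, so changing the law from $g_a$ to $f_a$ changes its expectation by $o(m/n)$. Hence
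$$\sup_a\E_{f_a}\|\tilde f-f_a\|^2\ge(1-o(1))\frac{\sigma_0^2m}{n(1+\pi^2/A^2)}\sim\frac{t^{-d}(1-4b)^d}{1+\pi^2/A^2}R_n,$$
uniformly in $\tilde f$. Let $A\to\infty$, $t\uparrow1$ and $b\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{maxi}]
By Theorem \ref{BW}, the extension property is equivalent to $\beta(f_0)\le a/q$. If it holds, then $\Delta_n\le n^{-q'}$ for $0<q'<q$ and large $n$, and Theorem \ref{risk}(i) applies.

Conversely, the rate $O_p(n^{-q'})$ implies that there are nonrandom $g_j\in2^{aj}\N$ with $\|g_j-f_0\|\le C2^{-q'j}$. By (C1) and Lemma \ref{interp},
$$\|g_{j+1}-g_j\|_\infty\le C2^{-q''j},\qquad q''=(1-\delta)q'-a\delta,$$
and $q''>0$ for small $\delta$. So $g_j$ converges uniformly at this rate. Its limit is $f_0$, because $P$ has full support. Hence $\beta(f_0)\le a/q''$, and $q''$ can be taken arbitrarily close to $q$.
\end{proof}

\subsection*{Auxiliary Results}
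\begin{lemma}\label{omega}
Let $D$ be admissible and $0<t<1$.
\begin{enumerate}[(i)]
\item The function $\omega$ is continuous, psh and conjugation-invariant, takes values in $[0,1)$, and vanishes on $\X$. The set $\{\omega\le t\}$ is compact. The measure $(dd^c\omega)^d$ is carried by $\X$, and $c(D)$ is finite, positive and non-increasing in $D$.
\item If $v\le1$ is psh on $D(t)$ and $v|_\X\le0$, then $v\le\omega/t$. The set $D(t)$ is a strictly hyperconvex domain, and $c(D(t))=t^{-d}c(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The domain $D$ contains a product of Bernstein ellipses. Applying the two-constants theorem in each variable shows that $\omega(z)\to0$ as $z\to\X$, so $\X$ is regular. It is also non-pluripolar. The assertions are then the standard properties of the relative extremal function and capacity in a bounded hyperconvex domain (Klimek, 1991, Sections 4.5--4.6), and they are invariant under biholomorphisms. Conjugation invariance follows from the definition of $\omega$.

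(ii) The function equal to $\max(tv,\omega)$ on $D(t)$ and to $\omega$ elsewhere is psh on $D$, because $\omega=t$ on $\partial D(t)$. It competes in the definition of $\omega$, so $tv\le\omega$. If a component of $D(t)$ missed $\X$, its indicator would contradict this bound. Thus $D(t)$ is connected, and its extremal function is $\omega/t$, which gives the capacity. For strict hyperconvexity, take $\Omega=D(s)$ and $\varrho=(\omega-t)/(s-t)$ with $t<s<1$.
\end{proof}

\begin{lemma}\label{interp}
Let $K\subset\C^d$ be a compact neighborhood of $\X$, and let $0<\delta<1$. There is a constant $C$ such that
$$\|h\|_\infty\le C\|h\|^{1-\delta}\|h\|_K^\delta$$
for all $h$ holomorphic near $K$. The same holds for $h\in A_t$ with $\|h\|_{A_t}$ in place of $\|h\|_K$.
\end{lemma}

\begin{proof}
We use the Remez inequality of Brudnyi and Ganzburg (1973) in the following form. For each $\eta>0$ there is $\lambda>0$ such that $\|p\|_\infty\le e^{\eta\deg p}\|p\|_E$ for every real polynomial $p$ and every measurable $E\subset\X$ with $\vol(\X\setminus E)\le\lambda$. Take $E=\{\varphi\ge b,\ |p|\le A\|p\|\}$. Its complement has volume at most $\vol\{\varphi<b\}+1/(bA^2)$, which is less than $\lambda$ for suitable $b$ and $A$. Hence $\|p\|_\infty\le C_\eta e^{\eta\deg p}\|p\|$. This extends to complex polynomials by taking real and imaginary parts.

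Normalize $\|h\|_K=1$. Truncating the Chebyshev expansion gives polynomials $p_k$ of total degree at most $k$ with $\|h-p_k\|_\infty\le Ce^{-ak}$, where $a>0$ and $C$ depend only on $K$. Therefore $\|h\|_\infty\le Ce^{\eta k}(\|h\|+e^{-ak})$. Take $\eta=a\delta$ and $k=\lceil a^{-1}\log(1/\|h\|)\rceil$. The last assertion follows from the mean value inequality, with $K\subset D(t)$.
\end{proof}

\end{document}
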